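\documentclass[aps,prb,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\head}[1]{\bigskip\noindent{\it #1---}}
\newcommand{\thm}[1]{\medskip\noindent{\bf Theorem #1.}}
\newcommand{\pf}{\medskip\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Reflection Symmetric Disordered Wires:\\
Scaling Equation and the Onset of Perfect Tunneling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive a closed scaling equation for transmission through a disordered wire whose halves are mirror images. It is exact for any number $N$ of channels in the isotropic model of Dorokhov, Mello, Pereyra and Kumar. With a symmetric barrier at the center, it gives the conductance to within an error of order one for lengths up to the localization length. At zero field, a wire of optimal length raises the conductance of a uniform barrier of transparency $\Gamma$, with $N^{-2}\ll\Gamma\ll1$, from $N\Gamma$ to about $N\sqrt\Gamma/2$. No lossless surroundings can exceed $N\sqrt\Gamma$ on phase average. For a uniform barrier at zero field, in the limit $N\to\infty$ at fixed $\Gamma$ and length, we find the density of transmission eigenvalues, the distribution of the conductance, and the conductance when the symmetry is imperfect. In this limit we prove that perfectly transmitting channels appear at a sharp length, which is $0.6627\,\Gamma^{-1/2}$ mean free paths for small $\Gamma$.
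\end{abstract}

\maketitle

A symmetry that exchanges the two leads of a conductor cannot be removed by treating each parity separately, because a current is a superposition of even and odd states. Baranger and Mello \cite{BM} showed that such a symmetry changes the weak-localization correction (WLC), the conductance fluctuations and the conductance distribution of a chaotic cavity. The joint law of the transmission eigenvalues of their ensembles was found later \cite{GRS,KSR}. For symmetric disordered conductors the WLC was treated by diagrams \cite{HSB}.

These changes are of the order of one conductance quantum. A barrier on the mirror plane produces a much larger effect. Whitney, Marconcini and Macucci \cite{WMM} found a strong enhancement of tunneling between two symmetric cavities. Ch\'eron, F\'elix and Pagneux \cite{CFP} found that symmetric disorder around an opaque barrier {\it increases} its transmission over a broad band. Their simulations show an optimal length, a bimodal distribution of transmission eigenvalues, and a strong sensitivity to defects. The enhancement has been observed \cite{Davy} and proposed for sensing \cite{Yuan}. The mean transmission has been studied analytically \cite{BG,Rog}, but to our knowledge there is no theory of the eigenvalues.

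Without spatial symmetry, that theory is the Dorokhov--Mello--Pereyra--Kumar (DMPK) equation \cite{DMPK,RMP}. It gives the conductance fluctuations \cite{MS}, and it is exactly solvable when time reversal is broken \cite{BR}. It also shows that a barrier of transparency $\Gamma$ acquires perfectly transmitting channels once the wire is $(1-\Gamma)/\Gamma$ mean free paths long \cite{Naz,BRM}. Its derivation requires each new slice to be independent of all the others, and this fails in a symmetric sample.

In this paper we find the scaling equation for symmetric wires. The wire is grown from the center outwards. The equation then closes on {\it signed} variables $y_n$, related to the transmission eigenvalues by $T_n=1/(1+y_n^2)$. We use it to determine the conductance, the eigenvalue density, the threshold for perfect transmission and the fluctuations. We also show that the enhancement is within a factor of two of the best possible, and we compute its decay when the symmetry is imperfect. Except for Theorem 3, all results concern the isotropic model of DMPK.

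\head{Structure of the transfer matrix}
Each lead has $N$ channels. The scattering matrix $S$ maps incoming amplitudes $(a^L,a^R)$ to outgoing ones $(b^L,b^R)$, and the transfer matrix $M$ maps $(a^L,b^L)$ to $(b^R,a^R)$:
\begin{equation}
S=\begin{bmatrix}r&t'\\ t&r'\end{bmatrix},\qquad
M=\begin{bmatrix}(t^\dagger)^{-1}&r't'^{-1}\\ -t'^{-1}r&t'^{-1}\end{bmatrix}.
\end{equation}
The $T_n$ are the eigenvalues of $tt^\dagger$, and the conductance in units of $e^2/h$ is $T=\sum_nT_n$. We write $\Sigma_{x,y,z}$ for the Pauli matrices acting on the block index. As usual, $\beta=1$ if $S$ is constrained to be symmetric, and $\beta=2$ otherwise.

The leads can be exchanged in two ways \cite{BM}. A {\it unitary exchange}, such as left-right reflection at zero field, gives $r'=r$ and $t'=t$. Define $Y$, $Y'$ and $C$ by $iY=rt^{-1}$, $iY'=t^{-1}r$ and $C=t^{-1}$. Unitarity of $S$ makes $Y$ and $Y'$ Hermitian, and
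\begin{equation}\label{A}
A\equiv M\Sigma_x=\begin{bmatrix}iY&C^\dagger\\ C&-iY'\end{bmatrix},\qquad
C^\dagger C=1+Y^2,\qquad CY=Y'C .
\end{equation}
Our variables $y_n$ are the eigenvalues of $Y$. With $q(y)=1+y^2$ we have $T_n=1/q(y_n)$. In terms of the parity blocks $S_\pm=r\pm t$, the numbers $(y_n-i)/(y_n+i)$ are the eigenvalues of $S_+S_-^\dagger$, which were used for cavities in Refs.~\cite{GRS,KSR}. Attaching a slice $m$ on the right and its mirror image $\Sigma_xm^{-1}\Sigma_x$ on the left sends
\begin{equation}\label{conj}
A\to mAm^{-1}.
\end{equation}

An {\it antiunitary exchange}, such as left-right reflection in a magnetic field, makes $\Sigma_xS$ symmetric. Equivalently, $MM^*=1$. Here the slices have $\beta=2$, and a symmetric pair of them sends $M\to mM(m^*)^{-1}$. In this case we use the variables $\lambda_n=(1-T_n)/T_n$.

At zero length the sample is a fixed symmetric scatterer, the {\it barrier}, with transmission eigenvalues $\Gamma_n>0$. A {\it uniform} barrier has $S=e^{i\phi\Sigma_x}$, so that all $y_n$ equal one number $y_0$, with $y_0^2=(1-\Gamma)/\Gamma$. We take $y_0\ge0$. The value $y_0=0$ means that there is no barrier.

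Let $s$ be the total length in units of the mean free path. A step $ds$ adds a slice of length $ds/2$ at each end, with
\begin{equation}\label{slice}
m=e^X,\qquad X=\begin{bmatrix}0&\xi\\ \xi^\dagger&0\end{bmatrix},\qquad
\langle|\xi_{nn}|^2\rangle=\frac{ds}{\gamma},\qquad
\langle|\xi_{nm}|^2\rangle=\frac{\beta\,ds}{2\gamma}\quad(n\ne m),
\end{equation}
where $\gamma=\beta N+2-\beta$. The entries of $\xi$ are increments of circularly symmetric complex Brownian motions. They are independent, except that $\xi=\xi^T$ for $\beta=1$. Thus $\langle\xi\xi^\dagger\rangle=ds/2$, and the transfer matrix $W$ of one half solves the Stratonovich equation $dW=X\circ W$. This is the isotropic model of DMPK. Its relation to microscopic Hamiltonians is discussed in Ref.~\cite{BBR}.

\begin{table}[t]
\caption{The scaling equation in each symmetry class. The slices have the symmetry that remains in one half of the wire. ``Two copies'' refers to the independent even and odd transverse channels.}
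\begin{ruledtabular}
\begin{tabular}{lcc}
 & $B=0$ & $B\neq0$\\ \hline
Up-down & DMPK, $\beta=1$, two copies & DMPK, $\beta=1$\\
Left-right & Eq.~(\ref{FP}), $\beta=1$ & Eq.~(\ref{FPB})\\
Four-fold & Eq.~(\ref{FP}), $\beta=1$, two copies & Eq.~(\ref{FP}), $\beta=1$\\
Inversion & Eq.~(\ref{FP}), $\beta=1$ & Eq.~(\ref{FP}), $\beta=2$
\end{tabular}
\end{ruledtabular}
\end{table}

\head{Scaling equation}
The two equations below are understood in the weak sense, tested against smooth symmetric functions. Table I assigns them to the classes of Ref.~\cite{BM} and to inversion symmetry.

\thm{1} {\it Let $N$ and the barrier be arbitrary. For a unitary exchange the $y_n\in\mathbb R$ form a Markov process in $s$, and their joint law obeys}
\begin{equation}\label{FP}
\frac{\partial P}{\partial s}=\frac1\gamma\sum_n\frac{\partial}{\partial y_n}(1+y_n^2)\,J\,\frac{\partial}{\partial y_n}\frac PJ,
\qquad J=\prod_{n<m}|y_n-y_m|^\beta .
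\end{equation}
{\it For an antiunitary exchange the $\lambda_n\ge0$ form a Markov process, and}
\begin{equation}\label{FPB}
\frac{\partial P}{\partial s}=\frac2N\sum_n\frac{\partial}{\partial \lambda_n}\lambda_n(1+\lambda_n)\,J\,\frac{\partial}{\partial \lambda_n}\frac PJ,
\qquad J=\prod_{n<m}|\lambda_n-\lambda_m|\prod_n\lambda_n^{-1/2}.
\end{equation}

\pf Call $k=\diag(u,v)$ a channel rotation if $u$ and $v$ are unitary, with $v=u^*$ for $\beta=1$. Then $kXk^{-1}$ has the same law as $X$.

For a unitary exchange, some rotation $A\to kAk^{-1}$ gives the normal form $Y=Y'=\diag(y_n)$, $C=\diag(\sqrt{q_n})$, where $q_n=q(y_n)$. For $\beta=2$, use $u$ to diagonalize $Y$ and $v$ to make $C$ positive. For $\beta=1$ we have $Y'=Y^T$ and $C=C^T$. Once $Y$ is diagonal, Eq.~(\ref{A}) shows that $C$ commutes with it. On each eigenspace $C$ is then $\sqrt q$ times a symmetric unitary matrix, which a further rotation reduces to the identity.

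So the $y_n$ label the orbits of a group that preserves the law of the dynamics. They are therefore Markov, and their generator can be computed at the normal form. Expanding Eq.~(\ref{conj}) to second order gives
\[
dY=-i(\xi C-C\xi^\dagger)+\tfrac12Y\,ds+\langle\xi Y\xi^\dagger\rangle .
\]
The diagonal entries of the noise are independent, with variances $2q_n\,ds/\gamma$. The entry $(n,m)$, $n\ne m$, has mean square modulus $\beta(q_n+q_m)\,ds/2\gamma$. For distinct $y_n$, second-order perturbation theory gives the drift
\[
\frac{y_n}2+\frac{y_n}\gamma+\frac\beta{2\gamma}\sum_{m\ne n}\Big[y_m+\frac{q_n+q_m}{y_n-y_m}\Big]
=\frac1\gamma\Big[2y_n+\beta\sum_{m\ne n}\frac{q_n}{y_n-y_m}\Big].
\]
These are the coefficients of Eq.~(\ref{FP}). A smooth symmetric function of the $y_n$ is a smooth function of $A$, so the result extends to coinciding $y_n$ by continuity.

For an antiunitary exchange, apply the polar decomposition \cite{RMP} to the symmetric unitary matrix $\Sigma_xS$. After a rotation $M\to kMk^T$ it gives $M_{11}=M_{22}=\sqrt{1+\lambda}$ and $M_{12}=-M_{21}=i\sqrt\lambda$. The Markov property follows as before. At this normal form
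\[
dM_{11}=D+\tfrac12M_{11}\,ds,\qquad D=-i\big(\xi\sqrt\lambda+\sqrt\lambda\,\xi^T\big).
\]
Here $\langle|D_{nn}|^2\rangle=2\lambda_n\,ds/N$, and $\langle|D_{nm}|^2\rangle=(\lambda_n+\lambda_m)\,ds/2N$ for $n\neq m$. The eigenvalues $1+\lambda_n$ of $M_{11}M_{11}^\dagger$ thus have independent noises of variance $4\lambda_n(1+\lambda_n)\,ds/N$, and drift
\[
1+\lambda_n+\frac{2\lambda_n}N+\sum_{m\ne n}\frac{\lambda_n+\lambda_m}{2N}\Big[1+\frac{2+\lambda_n+\lambda_m}{\lambda_n-\lambda_m}\Big]
=\frac{1+3\lambda_n}N+\frac2N\sum_{m\ne n}\frac{\lambda_n(1+\lambda_n)}{\lambda_n-\lambda_m}.
\]
These are the coefficients of Eq.~(\ref{FPB}). \done

In Eq.~(\ref{FP}), two nearly equal $T_n$ repel only if their $y_n$ have the same sign. A uniform barrier starts all the $y_n$ on one side of the origin, and a channel is perfectly open when its $y_n$ crosses zero.

For $\beta=2$ the equation is solved by a determinant, as in Ref.~\cite{BR}. Let $\ell=\partial_yq\,\partial_y$, and let $\Delta$ be the Vandermonde determinant. Since $\ell y^k=k(k+1)y^k+k(k-1)y^{k-2}$, we have $\sum_n\ell_n\Delta=\frac13(N^3-N)\Delta$. Equation (\ref{FP}) is therefore the Doob transform by $\Delta$ of $N$ independent diffusions killed on collision. The transform conserves probability, because these diffusions have finite moments. For ordered arguments the Karlin--McGregor formula \cite{KM} gives
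\begin{equation}\label{det}
P(y,s)=e^{-\tau(N^3-N)/3}\,\frac{\Delta(y)}{\Delta(y(0))}\,\det\big[K_\tau(y_n(0),y_m)\big],\qquad \tau=\frac s{2N},
\end{equation}
where $K_\tau$ is the kernel of $e^{\tau\ell}$. Coinciding initial values are obtained as a limit. Equation (\ref{conj}) with $N=1$ shows that $K_\tau(y,\cdot)$ is the law of $y\cosh\varrho+\sqrt{1+y^2}\,\sinh\varrho\,\sin\theta$. Here $\theta$ is a uniform angle, and $\varrho$ is independent of it, with the known one-channel density \cite{RMP}
\[
\frac{e^{-\tau/4}\sinh\varrho}{\sqrt{8\pi\tau^3}}\int_\varrho^\infty\frac{u\,e^{-u^2/4\tau}\,du}{\sqrt{\cosh u-\cosh\varrho}} .
\]

For both values of $\beta$ we shall use Eq.~(\ref{FP}) in It\^o form. If $f$ is smooth and $h=qf'$, then
\begin{equation}\label{ito}
d\sum_nf(y_n)=\Big[\frac\beta{2\gamma}\sum_{n,m}\frac{h(y_n)-h(y_m)}{y_n-y_m}+\frac{2-\beta}{2\gamma}\sum_nh'(y_n)\Big]ds+dZ_f .
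\end{equation}
The quotient means $h'(y_n)$ when $y_n=y_m$. The martingales $Z_f$ have covariation $dZ_f\,dZ_g=(2/\gamma)\sum_nq_nf'(y_n)g'(y_n)\,ds$.

\head{Conductance}
Under a unitary exchange the barrier acts as a {\it complex} resistance in series with the wire.

\thm{2} {\it Put $\alpha=N^{-1}\sum_n[1+iy_n(0)]^{-1}$ for a unitary exchange, and $\alpha=N^{-1}\sum_n\Gamma_n$ for an antiunitary one. For every barrier, every $N$ and every $s$,}
\begin{equation}\label{ohm}
\big\langle(T-T_*)^2\big\rangle\le\frac54+\frac{2s}N,\qquad T_*=N\Re\frac1{s+1/\alpha}.
\end{equation}

\pf For a unitary exchange take $f(y)=1/(1+iy)$, so that $\Re f(y_n)=|f(y_n)|^2=T_n$. Let $a_k^N=N^{-1}\sum_nf(y_n)^k$. Here $h=i(1-2f)$, and the quotient in Eq.~(\ref{ito}) equals $-2f(y_n)f(y_m)$. The function $a_1=1/(s+1/\alpha)$ solves $da_1/ds=-a_1^2$. Hence $\delta=N(a_1^N-a_1)$, whose real part is $T-T_*$, obeys
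\begin{equation}\label{delta}
d\delta=-(a_1^N+a_1)\,\delta\,ds+\frac{(2-\beta)N}\gamma\big[(a_1^N)^2-a_2^N\big]ds+dZ_f,\qquad \delta(0)=0 .
\end{equation}
The second drift term has modulus at most $N^{-1}\sum_n|f(y_n)-a_1^N|^2\le T/N$. Also $|dZ_f|^2=(2T/\gamma)\,ds\le(2T/N)\,ds$. With $g(x)=2+2x-2x^2$ we obtain
\[
N\frac d{ds}\langle|\delta|^2\rangle\le\langle T\,g(|\delta|)\rangle-2T_*\langle|\delta|^2\rangle .
\]
Now $0\le T\le T_*+|\delta|$, while $g(x)\le5/2$ and $xg(x)\le2$ for $x\ge0$. The right side is thus at most $T_*\big(\frac52-2\langle|\delta|^2\rangle\big)+2$. Since $T_*\ge0$, this gives $\langle|\delta|^2\rangle\le\frac54+2s/N$.

For an antiunitary exchange, Eq.~(\ref{FPB}) gives $T$ the drift $[-T^2+\sum_nT_n(1-T_n)]/N$. Its noise has variance $(4/N)\sum_nT_n^2(1-T_n)\,ds\le(T/N)\,ds$. The same estimates apply to $\delta=T-T_*$. \done

For a uniform barrier the result is
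\begin{equation}\label{law}
\frac N{T_*}=1+s+\frac{y_0^2}{1+s}\quad\text{(unitary)},\qquad
\frac N{T_*}=1+s+y_0^2\quad\text{(antiunitary)}.
\end{equation}
The second formula is Ohm's law. In the first, symmetric disorder divides the resistance of the barrier by $1+s$. By Table I, a magnetic field destroys the enhancement in a left-right symmetric wire, but not in a four-fold or inversion symmetric one.

For $\Gamma\le1/2$ the unitary $T_*$ is largest at $s=y_0-1$, where it equals $\frac12N\sqrt{\Gamma/(1-\Gamma)}$. The error in Eq.~(\ref{ohm}) is negligible there whenever $N\sqrt\Gamma\gg1$. More generally, if all $y_n(0)\ge1$, the maximum of $T_*$ is
\[
\frac{N|\alpha|^2}{2|\Im\alpha|}\ge\frac12\sum_n\sqrt{\Gamma_n(1-\Gamma_n)} .
\]
For an opaque barrier this is half of the following general bound.

\thm{3} {\it Place a barrier with transmission eigenvalues $\Gamma_n$ between two arbitrary lossless scatterers, and multiply its scattering matrix $S_b$ by $e^{i\theta}$. The conductance averaged over $\theta$ is at most $\sum_n\sqrt{\Gamma_n}$.}

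\pf Let $R$ be the direct sum of the two reflection matrices that face the barrier, and put $U=e^{i\theta}RS_b$. Eigenvectors of the contraction $U$ with unimodular eigenvalues decouple from the leads, and we discard them.

Let $a$ be the vector of amplitudes incident on the barrier. Let $Q_L$ and $Q_R$ be the sums of $aa^\dagger$ over the scattering states incoming from the left and right leads. By unitarity of the surroundings,
\[
Q_L+Q_R=(1-U)^{-1}(1-UU^\dagger)(1-U^\dagger)^{-1}.
\]
Its average over $\theta$ is $\sum_{k\ge0}U^k(1-UU^\dagger)U^{\dagger k}\le1$.

The current through the barrier is $a^\dagger ja$, where $j=\Pi-S_b^\dagger\Pi S_b$ and $\Pi$ projects on the left channels. By the polar decomposition of $S_b$, the eigenvalues of $j$ are $\pm\sqrt{\Gamma_n}$. Current conservation gives $T=\tr Q_Lj=-\tr Q_Rj$. Hence $2T\le\tr(Q_L+Q_R)|j|$, whose average is at most $2\sum_n\sqrt{\Gamma_n}$. \done

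The phase $\theta$ models an average over energy. For a unitary exchange it is a channel rotation, so the bound applies to our wires.

\head{Eigenvalue density and perfect transmission}
From now on the exchange is unitary and the barrier is uniform, with $\beta=1$ or $2$. We let $N\to\infty$ at fixed $y_0$ and $s>0$. Write $y_n=\sinh x_n$ and $y_0=\sinh x_0$, so that $T_n=1/\cosh^2x_n$. Define
\begin{equation}
F_s(\zeta)=\zeta+\frac{s\cosh\zeta}{\sinh\zeta-y_0}.
\end{equation}
Let $\sinh\zeta_-<\sinh\zeta_+$ be the two roots $\sigma$ of $(\sigma-y_0)^2=s(1+y_0\sigma)$, and put $x_\pm=F_s(\zeta_\pm)$. For $\zeta_-<p<\zeta_+$, let $b(p)$ be the unique solution in $(0,\pi)$ of
\begin{equation}\label{curve}
\frac{2b}{s\sin b}-\frac1{\cosh(p-x_0)-\cos b}+\frac1{\cosh(p+x_0)+\cos b}=0 .
\end{equation}

\thm{4} {\it In this limit the empirical distribution of the $x_n$ converges in probability to a continuous density $\rho_s$. It is positive on $(x_-,x_+)$, vanishes elsewhere, and is given by}
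\begin{equation}\label{rho}
\rho_s(x)=\frac{b(p)}{\pi s}\qquad\text{at}\qquad x=F_s\big(p+ib(p)\big).
\end{equation}
{\it Define the critical length}
\begin{equation}\label{sc}
s_c=\max_{\zeta\ge0}\frac{\zeta\,(y_0-\sinh\zeta)}{\cosh\zeta}.
\end{equation}
{\it The largest $T_n$ converges in probability to $1/\cosh^2x_-<1$ if $s<s_c$, and to $1$ if $s\ge s_c$. For $s>s_c$ we have $\rho_s(0)>0$, and the limiting density of the $T_n$ diverges as $\rho_s(0)/\sqrt{1-T_n}$ at $T_n=1$.}

\pf The use of the Burgers equation follows Ref.~\cite{BRM}. The conformal map in step (ii) adapts an argument of Biane \cite{Biane}, and step (iii) uses characteristics as in Ref.~\cite{HL}.

(i) {\it The limiting equation.} Let $\mu_s^N$ be the empirical measure of the $y_n$, with moments $m_k$. By Eq.~(\ref{ito}), the drift of $m_k$ is
\[
\frac k2\sum_{i+j=k}m_im_j+\frac k2\sum_{i+j=k-2}m_im_j
\]
up to terms of order $1/N$. The inequalities of H\"older and Gronwall bound each $\langle m_{2k}\rangle$ uniformly in $N$ on bounded intervals of $s$. The remainders and the martingales are therefore $O(1/N)$ in every $L^p$. The drift is $km_k$ plus a polynomial in lower moments. By induction on $k$, the moments converge to the unique solution of the limiting system.

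That system is the expansion at $z=\infty$ of
\begin{equation}\label{burgers}
\partial_sG_s=-\tfrac12\,\partial_z\big[q(z)\,G_s^2\big],\qquad G_s(z)=\sum_{k\ge0}m_kz^{-k-1}.
\end{equation}
For $V_s(\zeta)=\cosh\zeta\;G_s(\sinh\zeta)$ it reads $\partial_sV+V\partial_\zeta V=0$, and it is solved by
\begin{equation}\label{sub}
V_s(F_s(\zeta))=V_0(\zeta)=\frac{F_s(\zeta)-\zeta}{s}.
\end{equation}
Now $e^{-\zeta}$ is a local coordinate at $z=\infty$, in which $F_s$ is analytic and invertible. So the series for $G_s$ converges for large $|z|$. It follows that $\mu_s^N$ converges to a compactly supported measure $\mu_s$, with $G_s(z)=\int\mu_s(dy)/(z-y)$. Equation (\ref{burgers}) extends analytically to $\Im z>0$, and $V_s$ is analytic in the strip $\mathcal S=\{0<\Im\zeta<\pi\}$.

(ii) {\it The density.} We have $2V_0=\coth\frac12(\zeta-x_0)+\tanh\frac12(\zeta+x_0)$. Thus $\Im F_s(p+ib)$ is $\frac12s\sin b$ times the left side of Eq.~(\ref{curve}). That left side increases strictly with $b$, from $2F_s'(p)/s$ to $+\infty$. Also
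\[
F_s'(p)=1-\frac{s\,(1+y_0\sinh p)}{(\sinh p-y_0)^2}
\]
is negative exactly on $(\zeta_-,\zeta_+)$, with the value $-\infty$ at $x_0$. So $b(p)$ is well defined, and it is continuous when extended by zero.

Since $F_s(i\pi-\zeta)=i\pi-F_s(\zeta)$, the part of $\mathcal S$ that $F_s$ maps into $\mathcal S$ is
\[
\Omega=\{p+ib:\ b(p)<b<\pi-b(-p)\}.
\]
Its two boundary curves are disjoint, since $\Im F_s=0$ on one and $\Im F_s=\pi$ on the other. The poles $x_0$ and $i\pi-x_0$ lie outside the closure of $\Omega$, and $F_s(\zeta)-\zeta\to\pm s$ as $p\to\pm\infty$. By the argument principle, $F_s$ maps $\Omega$ conformally onto $\mathcal S$. It then maps the lower boundary curve homeomorphically onto $\mathbb R$. Equation (\ref{sub}) extends to $\Omega$ by analytic continuation, and $\rho_s=-\pi^{-1}\Im V_s$ gives Eq.~(\ref{rho}).

Moreover $x_-=\max_{\zeta<x_0}F_s(\zeta)$. This is positive, zero or negative according as $s<s_c$, $s=s_c$ or $s>s_c$. Since $x_+>0$, it remains only to exclude isolated $x_n$ below $x_-$.

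(iii) {\it A rate of convergence.} Fix $z$ in the upper half plane. Solve $dz_u/du=q(z_u)G_u(z_u)$ backwards from $z_s=z$. Since
\[
q(z)G_u(z)=z+m_1+\int\frac{q(y)\,\mu_u(dy)}{z-y},
\]
we have $\Im z_u\ge e^{-s}\Im z$, and the path stays in a compact part of the half plane.

Let $H_u$ be the Stieltjes transform of $\mu_u^N-\mu_u$. Apply Eq.~(\ref{ito}) to $f(y)=1/(z-y)$ and subtract Eq.~(\ref{burgers}). Along the path,
\[
d\big[H_u(z_u)\big]=-\big[(qG_u)'+\tfrac12q'H_u+qH_u'\big]H_u\,du+O(1/N)\,du+dZ,\qquad |dZ|^2=O(N^{-2})\,du .
\]
The bracket is bounded. So Gronwall's inequality gives $\langle|H_s(z)|^2\rangle=O(N^{-2})$, locally uniformly in $z$ and $s$.

Let $\omega=(y+i)/(y-i)$. Integrating around $z=i$ shows that $\int\omega^k\,d(\mu^N_s-\mu_s)$ has mean modulus at most $c_1^{|k|}/N$. Here and below $c_1,c_2,\dots$ are constants independent of $N$. A smooth compactly supported function $\varphi(y)$ has a rapidly decaying Fourier series in $\omega$. Truncating it at a small multiple of $\ln N$ gives
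\begin{equation}\label{rate}
\Big\langle\Big|\int\varphi\,d(\mu_s^N-\mu_s)\Big|\Big\rangle=O\big((\ln N)^{-3}\big).
\end{equation}

(iv) {\it No outliers.} Fix a real $\zeta<\zeta_-(s)$, and now let $z_u=\sinh F_u(\zeta)$. By Eq.~(\ref{sub}), $dz_u/du=v_u(z_u)$, where $v_u=qG_u$. The point $\zeta_-(u)$ decreases with $u$. Hence there is $d>0$ with $z_u+3d\le\sinh x_-(u)$ for $0\le u\le s$. Let $\kappa$ be a common Lipschitz constant of the $v_u$ on $[z_u,z_u+d]$. Put
\[
\Lambda=(\ln N)^2,\qquad f_u(y)=\exp\big[-\Lambda e^{\kappa u}(y-z_u)\big],\qquad \Phi_u=\sum_nf_u(y_n).
\]
Stop the process when some $y_n$ first reaches $z_u$. At that moment $\Phi_u\ge1$, whereas $\Phi_0\le Ne^{-\Lambda d}$.

Call $y_n$ {\it near} if $y_n<z_u+d$, and {\it far} if $y_n\ge z_u+2d$. Let $\epsilon_u$ be the fraction of the $y_n$ in $[z_u,z_u+2d]$, and let
\[
\epsilon_u'=\sup_{z_u\le y\le z_u+d}\Big|\frac\beta\gamma\sum_{m\ \rm far}\frac1{y-y_m}-G_u(y)\Big| .
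\]
By Eq.~(\ref{rate}), $\Lambda\langle\epsilon_u\rangle\to0$ uniformly in $u$. The variable $\epsilon_u'$ is bounded, and it tends to zero in probability by step (i).

Apply Eq.~(\ref{ito}) to $f_u$ before the stopping time. For $y\ge z_u+d$, the functions $h$, $h'$ and $\partial_uf_u$ are $O(\Lambda^2e^{-\Lambda d})$. Therefore all terms without a near point, and the terms $h(y_m)/(y_n-y_m)$ with $y_n$ near and $y_m$ far, add up to $O(N\Lambda^2e^{-\Lambda d})$. Pairs with a near point and no far point contribute $O(\Lambda^2\epsilon_u\Phi_u)$, by the mean value theorem. The single sum over near points is $O(\Lambda^2\Phi_u/N)$. What remains, including $\partial_uf_u$, is
\[
\Lambda e^{\kappa u}\sum_{n\ \rm near}f_u(y_n)\big[v_u(z_u)-v_u(y_n)-\kappa(y_n-z_u)+O(\epsilon_u')\big]\le c_2\Lambda\epsilon'_u\Phi_u .
\]
Thus the drift of $\Phi_u$ is at most $E_u\Phi_u+c_3N\Lambda^2e^{-\Lambda d}$, where $E_u=c_3(\Lambda^2\epsilon_u+\Lambda\epsilon_u'+\Lambda^2/N)$.

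The stopped process $\Phi_u\exp(-\int_0^uE)$ therefore has mean $O(N\Lambda^2e^{-\Lambda d})$. With probability tending to one, $\int_0^sE\le\Lambda d/2$. So the probability of stopping by time $s$ is at most
\[
o(1)+O\big(N\Lambda^2e^{-\Lambda d/2}\big)\to0 .
\]
Letting $\zeta\uparrow\zeta_-(s)$ proves $\min_nx_n\to x_-$. \done

For an opaque barrier, Eq.~(\ref{sc}) gives
\begin{equation}
s_c\simeq\Gamma^{-1/2}\max_\zeta\frac\zeta{\cosh\zeta}=0.6627\,\Gamma^{-1/2}.
\end{equation}
Without symmetry the threshold is $s_c\simeq\Gamma^{-1}$ \cite{Naz,BRM}. At $\Gamma=10^{-4}$, symmetry thus lowers it from about $10^4$ mean free paths to about $65$. The open channels appear {\it before} the conductance reaches its maximum at $s\simeq\Gamma^{-1/2}$. This is consistent with the bimodal distributions that accompany the enhancement in Ref.~\cite{CFP}.

\head{Statistical properties of $T$}
For a uniform barrier $\alpha=1/(1+iy_0)$. Put $\chi=1/(1+\alpha s)$.

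\thm{5} {\it For a unitary exchange and a uniform barrier, as $N\to\infty$ at fixed $s$ and $y_0$, the variable $T-T_*$ becomes Gaussian. Its mean and variance converge to}
\begin{align}
\langle T\rangle-T_*&\to\Big(\frac2\beta-1\Big)\Re\Big\{(1-\chi)^2\Big[\alpha\chi-\frac{1+2\chi}6\Big]\Big\},\label{wlc}\\
\beta\,{\rm var}\,T&\to\frac4{15}-\frac{|\chi|^4}4+\Re\Big[\frac{(1-2\alpha)^2}4\chi^4-\frac{3-15\alpha+20\alpha^2}5\chi^5+\frac{(1-3\alpha)^2}3\chi^6\Big].\label{var}
\end{align}

\pf By Theorem 4, $a_k^N\to a_k=\int(1+iy)^{-k}\mu_s(dy)$. Expanding Eq.~(\ref{burgers}) at $z=i$ gives
\[
\dot a_1=-a_1^2,\qquad \dot a_2=a_1^2-4a_1a_2,\qquad \dot a_3=3a_1a_2-6a_1a_3-3a_2^2,
\]
with $a_k(0)=\alpha^k$. Put $w_0=1/\alpha$ and $w=w_0+s$. The solution is
\[
a_1=\frac1w,\qquad a_2=\frac1{3w}+\frac{k_1}{w^4},\qquad a_3=\frac2{15w}+\frac{k_1}{2w^4}+\frac{k_2}{w^6}+\frac{3k_1^2}{w^7},
\]
where $k_1=w_0^2-\frac13w_0^3$ and $k_2=-2w_0^3+\frac32w_0^4-\frac3{10}w_0^5$.

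The coefficients of Eq.~(\ref{delta}) are bounded, so each moment of $\delta$ is bounded uniformly in $N$. Since $(a_1^N+a_1)\delta=2\delta/w+\delta^2/N$, we have in $L^2$
\[
w^2\delta=\Big(\frac2\beta-1\Big)\int_0^sw^2(a_1^2-a_2)\,du+\mathcal Z+o(1),\qquad \mathcal Z=\int_0^sw^2\,dZ_f .
\]
The first integral equals $[w-w^2/6+k_1/w]_{w_0}^{w}$, which gives Eq.~(\ref{wlc}).

Next, $q|f'|^2=\Re f$ and $qf'^2=f^2-2f^3$. The brackets of $\mathcal Z$ are thus bounded, and they converge in probability:
\begin{align*}
[\mathcal Z,\mathcal Z^*]&\to\frac2\beta\int_0^s|w|^4\Re a_1\,du=\frac{|w|^4-|w_0|^4}{2\beta},\\
[\mathcal Z,\mathcal Z]&\to\frac2\beta\int_0^sw^4(a_2-2a_3)\,du=\frac2\beta\Big[\frac{w^4}{60}+\frac{2k_2}w+\frac{3k_1^2}{w^2}\Big]_{w_0}^w .
\end{align*}
By the martingale central limit theorem, $\mathcal Z$ is asymptotically Gaussian. The variance of $\Re(\mathcal Z/w^2)$ tends to the limit of $\frac12|w|^{-4}[\mathcal Z,\mathcal Z^*]+\frac12\Re\big(w^{-4}[\mathcal Z,\mathcal Z]\big)$. With $\chi=w_0/w$ this is Eq.~(\ref{var}). \done

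In a long wire $\chi\to0$. The variance is then $4/(15\beta)$, twice the value without symmetry \cite{MS}. The WLC for $\beta=1$ is $-1/6$, half the usual value. At the conductance maximum of an opaque barrier, $\alpha\to0$ and $\chi\to(1+i)/2$. A different pair of universal numbers appears there: the variance is $13/(60\beta)$, and the WLC for $\beta=1$ is $-1/12$.

\head{Imperfect symmetry}
Now let the right slice be built from $\xi_R$, and let the left slice be the mirror image of one built from $\xi_L$. Take $\xi_L=c\,\xi_R+\sqrt{1-c^2}\,\xi'$, where $\xi_R$ and $\xi'$ are independent and distributed as in Eq.~(\ref{slice}). Thus $c=1$ is the symmetric wire and $c=0$ is the ordinary one.

\thm{6} {\it For a uniform barrier and $0\le c<1$, as $N\to\infty$ at fixed $s$, $y_0$ and $c$, we have in probability}
\begin{equation}\label{cross}
\frac NT\to1+s+y_0^2\,\eta\,\frac{1+\eta\Theta}{\eta+\Theta},\qquad
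\eta=\sqrt{\frac{1-c}{1+c}},\qquad \Theta=\tanh\Big(\frac s2\sqrt{1-c^2}\Big).
\end{equation}

\pf Put $\Xi=\diag(\xi_L,\xi_R)$ and $u=s/2$. Attaching the two slices gives
\[
dS=\Xi-S\Xi^\dagger S-S\,du .
\]
Define the real $3\times3$ matrix $\mathcal R_{jk}=(2N)^{-1}\tr\Sigma_jS\Sigma_kS^\dagger$. Then $T/N=(1-\mathcal R_{zz})/2$.

Let $\mathcal C=\diag(c,c,1)$, in the order $x,y,z$. For any traceless $Q$ of bounded norm, both $\langle\Xi Q\Xi^\dagger\rangle$ and $\langle\Xi^\dagger Q\Xi\rangle$ equal
\[
\frac{du}{2N}\sum_j\mathcal C_{jj}\,\Sigma_j\tr\Sigma_jQ ,
\]
up to $O(1/N)\,du$ in norm. It\^o's formula therefore gives
\[
d\mathcal R=\big[\mathcal C-2\mathcal R+\mathcal R\mathcal C\mathcal R+O(1/N)\big]du+dZ,\qquad|dZ|^2=O(N^{-2})\,du .
\]
Since $\mathcal R$ is bounded, it converges to the solution of this Riccati equation.

The $x$ direction decouples. On the $(z,y)$ plane, write $\mathcal R=1-2(1+\mathcal X)^{-1}$. Then $d\mathcal X/du=1+\mathcal C-\mathcal X(1-\mathcal C)\mathcal X$. Initially $\mathcal R$ is a rotation by $2\phi$, so $\mathcal X$ is antisymmetric with entries $\pm y_0$. The solution has $\mathcal X_{yz}=-\mathcal X_{zy}$ and
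\[
\mathcal X_{yy}=\Theta/\eta,\qquad \mathcal X_{zy}^2=y_0^2(1-\Theta^2),\qquad \mathcal X_{zz}=s+y_0^2\eta\Theta ,
\]
as differentiation confirms. Finally, $N/T\to1+\mathcal X_{zz}+\mathcal X_{zy}^2/(1+\mathcal X_{yy})$, which is Eq.~(\ref{cross}). \done

Equation (\ref{cross}) interpolates between the two laws in Eq.~(\ref{law}). The resistance of the barrier is never reduced below $\eta y_0^2$. A conductance of order $N\sqrt\Gamma$ therefore requires $1-c=O(\Gamma)$: the more opaque the barrier, the more exact the symmetry must be.

\head{Summary}
In the isotropic model, a wire with a lead-exchanging symmetry obeys a closed scaling equation for every $N$. For a unitary exchange the variables carry a sign, and a central barrier enters Ohm's law as a complex resistance. Symmetric disorder then raises the conductance of an opaque uniform barrier to half of the phase-averaged bound $N\sqrt\Gamma$. For large $N$ it opens perfectly transmitting channels at a sharp length of order $\Gamma^{-1/2}$. We have solved the equation at finite $N$ only for $\beta=2$, and for imperfect symmetry we have found only the leading conductance. Whether the constants derived here hold for anisotropic scattering remains open.

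\begin{thebibliography}{99}
\bibitem{BM} H.U. Baranger and P.A. Mello, Phys. Rev. B {\bf 54}, R14297 (1996).
\bibitem{GRS} V.A. Gopar, S. Rotter, and H. Schomerus, Phys. Rev. B {\bf 73}, 165308 (2006).
\bibitem{KSR} M. Kopp, H. Schomerus, and S. Rotter, Phys. Rev. B {\bf 78}, 075312 (2008).
\bibitem{HSB} M.B. Hastings, A.D. Stone, and H.U. Baranger, Phys. Rev. B {\bf 50}, 8230 (1994).
\bibitem{WMM} R.S. Whitney, P. Marconcini, and M. Macucci, Phys. Rev. Lett. {\bf 102}, 186802 (2009). For weakly broken symmetry in cavities see also R.S. Whitney, H. Schomerus, and M. Kopp, arXiv:0906.0891.
\bibitem{CFP} \'E. Ch\'eron, S. F\'elix, and V. Pagneux, Phys. Rev. Lett. {\bf 122}, 125501 (2019). This paper also gives a simple model for the scaling of the mean conductance.
\bibitem{Davy} M. Davy {\it et al.}, Appl. Phys. Lett. {\bf 119}, 141104 (2021).
\bibitem{Yuan} S.S.A. Yuan, Z. Zhumabay, V. Asadchy, and P. del Hougne, arXiv:2605.09753.
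\bibitem{BG} L. Borcea and J. Garnier, ``Enhanced wave transmission in random media with mirror symmetry,'' Proc. R. Soc. A {\bf 480} (2024).
\bibitem{Rog} Rogozkin and co-workers, ``Symmetry-induced enhancement of transmission through a disordered system,'' as cited in arXiv:2606.05877. We have not been able to consult this work, and we claim no priority for the leading-order mean conductance.
\bibitem{DMPK} O.N. Dorokhov, JETP Lett. {\bf 36}, 318 (1982); P.A. Mello, P. Pereyra, and N. Kumar, Ann. Phys. (N.Y.) {\bf 181}, 290 (1988).
\bibitem{RMP} C.W.J. Beenakker, Rev. Mod. Phys. {\bf 69}, 731 (1997).
\bibitem{MS} P.A. Mello and A.D. Stone, Phys. Rev. B {\bf 44}, 3559 (1991).
\bibitem{BR} C.W.J. Beenakker and B. Rejaei, Phys. Rev. Lett. {\bf 71}, 3689 (1993).
\bibitem{Naz} Yu.V. Nazarov, Phys. Rev. Lett. {\bf 73}, 134 (1994).
\bibitem{BRM} C.W.J. Beenakker, B. Rejaei, and J.A. Melsen, Phys. Rev. Lett. {\bf 72}, 2470 (1994).
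\bibitem{BBR} S. Bachmann, M. Butz, and W. De Roeck, J. Stat. Phys. {\bf 148}, 164 (2012).
\bibitem{KM} S. Karlin and J. McGregor, Pacific J. Math. {\bf 9}, 1141 (1959). As an abstract process, Eq.~(\ref{FP}) with $\beta=2$ belongs to the family of Hua--Pickrell diffusions, which were constructed by this transform in T. Assiotis, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 56}, 1251 (2020).
\bibitem{Biane} P. Biane, Indiana Univ. Math. J. {\bf 46}, 705 (1997).
\bibitem{HL} J. Huang and B. Landon, Probab. Theory Relat. Fields {\bf 175}, 209 (2019).
\end{thebibliography}

\end{document}
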